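# A Knapsack Approach to Pricing First Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VEHICLE POSITIONING PROBLEM (VPP) asks for a depot parking plan with few shunting movements. Borndörfer and Cardonha showed that the pricing problem of their relaxed set partitioning model can be solved in time $O(mn^4\beta)$ for $n$ vehicles and $m$ tracks of size $\beta$. Here sizes are positive integers, first crossings are minimized, and a column may repeat a departure, each occurrence being counted. We prove this theorem by the list argument for the knapsack problem: scan the arrivals once, and keep one configuration for each size and last departure. This takes time $O(n^3\beta)$, and an optional refinement gives $O(n^2\beta)$.

## 1 Introduction

In the VEHICLE POSITIONING PROBLEM (VPP), each vehicle that returns to a depot must be given a parking track and a later trip. The tracks are queues, so a vehicle that is due to leave before one standing ahead of it causes shunting. One looks for a plan in which this happens rarely.

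The problem goes back to Winter [10] and to Winter and Zimmermann [11]. Freling, Lentink, Kroon, and Huisman [5] applied column generation to a railway version. Borndörfer and Cardonha [1] gave a set partitioning model whose columns determine both the parking and the trips for one track. Their main algorithmic result [1, Theorem 8] is that a relaxation of this model can be priced in time $O(mn^4\beta)$ if only crossings between neighbors, called first crossings, are counted. The proof sets up a recursion over triples of last arrival, last departure, and size, and optimizes each entry over all preceding arrival–departure pairs. Cardonha [2] develops the approach into a branch-and-price method. Our comparisons refer to the report [1]; we have not had access to its journal version or to the full text of [2].

We give in this article a simpler proof of that theorem, in the same setting of integer sizes and repeatable departures. The last arrival is recorded in [1] only to keep the arrivals in ascending order. If the vehicles are treated one at a time, this order holds automatically. What remains is plain enumeration with one rule for discarding duplicates. No recurrence has to be set up, no predecessors are searched, and arrivals are never compared. The bound improves to $O(n^3\beta)$ at the same time. The entire argument is the proof of Theorem 1; the later statements are supplements.

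The method is still a form of dynamic programming, and it is not new. Extending a list item by item and deleting dominated members is the knapsack algorithm of Nemhauser and Ullmann [9]. The closest use in shunting that we know is the labeling algorithm of [5], which treats already matched arrivals and departures and forbids crossings. Our contribution is the observation that this argument alone proves the theorem of [1].

## 2 The Vehicle Positioning Problem

We follow the notation of [1]. There are *arrivals* $\mathcal A=\{a_1<\dots<a_n\}$, later *departures* $\mathcal D=\{d_1<\dots<d_n\}$, and $m$ identical first-in-first-out *tracks* of size $\beta$. Arrivals and departures have *types* $t(a)$ and $t(d)$, and arrival $a$ has a *size* $l(a)$. All sizes are positive integers. An *assignment* is a pair $(a,d)$ with $t(a)=t(d)$.

A *configuration* describes the content of one track. It is a possibly empty sequence of assignments
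$$q=\big((a_{i_1},d_{j_1}),\dots,(a_{i_r},d_{j_r})\big),\qquad i_1<\dots<i_r,$$
whose size $l(q)=\sum_h l(a_{i_h})$ is at most $\beta$. A *first crossing* is an index $h<r$ with $j_h>j_{h+1}$, and $c_q$ denotes the number of first crossings of $q$.

In an actual parking plan, every arrival and every departure occurs exactly once. The relaxation in [1] lets a configuration repeat departures, and we write $\mathcal Q''$ for the resulting set of configurations. The text of [1] does not restrict these repetitions, while its recursion requires $j_h\ne j_{h+1}$. We call the latter the *strict* version. All results below hold for both versions.

## 3 The Integer Programming Model

Let $\mu_{dq}$ be the number of occurrences of departure $d$ in $q$. The relaxed model of [1] is
$$
\begin{array}{lll}
(\mathbf X'') & \min\ \sum_{q\in\mathcal Q''}c_qx_q & \\[3pt]
\text{(i)} & \sum_{q\in\mathcal Q'':\,a\in q}x_q=1 & \forall a\in\mathcal A\\[3pt]
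\text{(ii}'\text{)} & \sum_{q\in\mathcal Q''}\mu_{dq}x_q\ge 1 & \forall d\in\mathcal D\\[3pt]
\text{(iii}'\text{)} & \sum_{q\in\mathcal Q''}x_q\le m & \\[3pt]
& x_q\in\{0,1\} & \forall q\in\mathcal Q''.
\end{array}
$$
Its constraints park every vehicle, cover every trip, and limit the number of tracks. The LP relaxation replaces integrality by $x\ge0$.

Given multipliers $\sigma_a$, $\omega_d$, and $\pi$ for (i), (ii′), and (iii′), the *pricing problem* is to find a configuration $q\in\mathcal Q''$ of least *reduced cost*
$$\bar c_q=c_q-\sum_{(a,d)\in q}(\sigma_a+\omega_d)-\pi. \tag{1}$$
Thus $\omega_d$ is collected at every occurrence of $d$. The coefficients $\mu_{dq}$ are not written out in [1], but this is how its recursion counts, as does the $q$-path relaxation [3] on which it is modeled. Section 4.3 shows that the convention is needed.

The multi-period model $\mathbf X^{p\prime\prime}$ of [1] has a family of configurations for each of $p$ periods, and one more for the vehicles that stay parked over the weekend. Its pricing problem consists of $p+1$ problems of the form (1), each with at most $n$ arrivals and $n$ departures.

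## 4 Column Generation

Throughout this section, sizes are positive integers and first crossings are minimized. Running times for pricing count arithmetic operations and comparisons at unit cost.

### 4.1 Pricing First Crossings

The *signature* of a configuration is the pair formed by its size and its last departure. The empty configuration gets the signature $(0,d_0)$, with a dummy $d_0<d_1$. There are at most $n\beta+1$ signatures.

**Theorem 1.** *The pricing problem (1) for the LP relaxation of $\mathbf X''$ can be solved in time $O(n^3\beta)$, and hence in time $O(mn^4\beta)$.*

*Proof.* Start with a list that contains only the empty configuration. For $a=a_1,\dots,a_n$ in turn, perform the following round:

> Add all configurations that arise by appending one assignment $(a,d)$ to a member of the list. Then keep, for each signature, only one member of least reduced cost.

Without the deletions, this would generate all of $\mathcal Q''$. Two members with the same signature can be continued by the remaining arrivals in the same ways and at the same additional cost: the size determines the free space, and only the last departure is ever compared with a new one. Deleting the worse of the two therefore does not change the least reduced cost that can still be reached. Hence a best member of the final list is optimal.

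Each of the $n$ rounds tries $n$ departures on at most $n\beta+1$ members. A trial takes constant time if the list is an array indexed by signatures, and a configuration is stored as its reduced cost, its last assignment, and a pointer to the configuration it extends. ☐

If every vehicle has its own type and the departures come in the order of the arrivals, then (1) is a 0/1 knapsack problem. The proof above is the usual proof for this special case, with the last departure added to the signature.

### 4.2 Faster Pricing and the LP Relaxation

We have not yet used that all first crossings have the same cost. Doing so saves another factor of $n$.

**Proposition 1.** *The pricing problem (1) can be solved in time $O(n^2\beta)$.*

*Proof.* Consider the round for $a$ and a size $k$ with $0\le k\le\beta-l(a)$. For $h=0,\dots,n$, let $v_h$ be the reduced cost of the member with signature $(k,d_h)$ at the start of the round, or $\infty$ if there is none. For each $d_j$ of type $t(a)$, it suffices to generate a best new configuration with signature $(k+l(a),d_j)$. Its reduced cost is
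$$\min\Big\{\min_{h\le j}v_h,\ 1+\min_{h>j}v_h\Big\}-\sigma_a-\omega_{d_j},$$
with $h<j$ in place of $h\le j$ in the strict version. One forward and one backward pass over $v$ give all the inner minima, together with indices attaining them, in time $O(n)$. There are $n$ rounds and at most $\beta$ values of $k$. ☐

**Corollary 1.** *The pricing problem for $\mathbf X^{p\prime\prime}$ can be solved in time $O((p+1)n^2\beta)$. For vehicles of unit size, $\mathbf X''$ and $\mathbf X^{p\prime\prime}$ can be priced in time $O(n^3)$ and $O((p+1)n^3)$, respectively.*

*Proof.* Apply Proposition 1 to each of the $p+1$ families. For unit sizes, $\beta$ can be replaced by $\min\{\beta,n\}$. ☐

This contains Corollaries 5–7 of [1]. The solvability of the LP relaxation, which is also asserted there, follows by the standard passage from a dynamic program to an arc flow model; see de Lima et al. [4].

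**Corollary 2.** *The LP relaxation of $\mathbf X''$ can be solved in time polynomial in the input length and $\beta$. For vehicles of unit size, it can be solved in polynomial time.*

*Proof.* Take a node $(i,k,e)$ for each $i=0,\dots,n$ and each signature $(k,e)$. For $i\ge1$, draw the following arcs out of $(i-1,k,e)$:

- an unlabeled arc of cost $0$ to $(i,k,e)$;
- for each assignment $(a_i,d)$ with $k+l(a_i)\le\beta$ (and $d\neq e$ in the strict version), an arc labeled $(a_i,d)$ to $(i,k+l(a_i),d)$, of cost $1$ if $e>d$ and $0$ otherwise.

Let $(0,0,d_0)$ be the source, and join all nodes with $i=n$ to a sink at cost $0$. Reading off the labels is a cost-preserving bijection from the source–sink paths to $\mathcal Q''$.

The network is acyclic, so every source–sink flow decomposes into path flows in polynomial time: repeatedly subtract the bottleneck value along a path of positive flow. The LP relaxation is therefore equivalent to finding a cheapest flow of value at most $m$ that puts exactly one unit in total on the arcs labeled with each arrival, and at least one unit on those labeled with each departure. This linear program has $O(n^3\beta)$ variables, $O(n^2\beta)$ rows, and matrix entries $0,\pm1$. Linear programs can be solved in time polynomial in their encoding length [8]. For unit sizes we may again assume $\beta\le n$. ☐

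### 4.3 Counting Repeated Departures

One might read (ii′) as counting a repeated departure only once. The next statement shows that, unless $\mathcal P=\mathcal{NP}$, the pricing theorem does not hold under that reading. It is not used in any of the proofs above.

**Proposition 2.** *If $\omega_d$ is collected only once per configuration, then pricing with arbitrary multipliers $\sigma$, $\omega\ge0$, and $\pi=0$ is $\mathcal{NP}$-hard, even for unit sizes and $\beta=n$.*

*Proof.* Satisfiability is $\mathcal{NP}$-complete for formulas in which every clause is *positive* (no literal is negated) or *negative* (all literals are negated) [6, 7]. Take such a formula with $v$ variables and $s$ clauses. Use a type for each clause and two marker types $L$ and $R$, linearly ordered so that
$$L<\text{negative clauses}<\text{positive clauses}<R.$$
The arrivals form one block per variable. The block consists of $L$, the positive clauses containing the variable, the negative clauses containing it, and $R$, where each of the two groups of clauses is in ascending order. The departures have the same multiset of types and are sorted by type. Set $\sigma_a=2$ for the markers, and $\omega_d=1/(s+1)$ for one departure of each clause type. All other multipliers are zero.

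An optimal configuration contains all marker arrivals, because inserting a missing one with an unused departure gains $2$ and adds at most one first crossing. This forces $v-1$ first crossings between the blocks. It has no further first crossing, since the markers alone have none and $\sum_d\omega_d<1$. Hence no block contributes both a positive and a negative clause, and all clauses in the configuration are satisfied by one truth assignment.

Conversely, given a truth assignment, take from each block the markers and the clauses satisfied by its variable. Give them distinct departures, including the weighted departure of every satisfied clause. This creates no first crossing inside a block.

The optimal value is therefore $(v-1)-4v-s^*/(s+1)$, where $s^*$ is the largest number of simultaneously satisfiable clauses. This value tells whether $s^*=s$. ☐

## 5 Conclusions

The pricing theorem of Borndörfer and Cardonha follows from the list algorithm for the knapsack problem, once the last departure is recorded along with the size. For first crossings, integer sizes, and departures counted with multiplicity, this gives time $O(n^3\beta)$ directly and $O(n^2\beta)$ with running minima, in place of $O(mn^4\beta)$. The factor $m$ disappears simply because the tracks are identical. These are worst-case bounds; we have not made computational experiments.
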